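\documentclass[aps,pre,amsmath,amsfonts,amssymb,nofootinbib]{revtex4}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\T{\mathbb{T}}
\def\la{\langle}
\def\ra{\rangle}
\def\ox{\overline{x}}

\begin{document}

\title{Lifshitz tails on the Bethe lattice: a short proof with the exact constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the Anderson model on the regular tree of degree $k+1\ge 3$, with bounded, non-degenerate, independent and identically distributed disorder, diagonal or off-diagonal. Under a mild lower bound on the probability of nearly extremal disorder, we prove that the mass of the density of states within a distance $\delta$ of its upper edge is $\exp[-\exp[(\pi k^{1/4}\ln k+o(1))\,\delta^{-1/2}]]$, and we obtain the corresponding asymptotics of the moments. This gives all the bounds stated by Bapst and Semerjian, in the sharp form that they conjectured. The upper bound follows from one explicit choice of weights in the inequality $2|ab|\le xa^2+b^2/x$, together with a count of subtrees.
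\end{abstract}

\maketitle

\section{Introduction}

Near the edges of its spectrum, the Anderson model~\cite{Anderson} with bounded disorder has very few states. The explanation goes back to Lifshitz~\cite{Lifshitz}. A state at a distance $\delta$ from the edge must spread over a region of linear size $\delta^{-1/2}$ in which the disorder is nearly extremal, and the probability of such a region is exponentially small in its volume. On $\mathbb{Z}^d$ this picture is made rigorous by cutting the lattice into boxes~\cite{CL}. On the Bethe lattice~\cite{ACTA} the volume is exponential in the radius, so the same reasoning predicts a doubly exponential tail~\cite{KH,BST}. The boundary of a finite region is then comparable to its volume, and the decomposition into boxes is no longer available.

The doubly exponential law was proved for subcritical bond percolation by Reinhold (see Theorem 2.18 in~\cite{MS}). Bapst and Semerjian~\cite{BS} addressed general bounded disorder through the moments of the density of states. They proved a lower bound with the predicted constant, and conjectured that it is sharp. Their upper bound is weaker, and it depends on an optimization over the edge multiplicities of a walk which they solved by a non-rigorous computation, checked numerically. Hoecker-Escuti and Schumacher~\cite{HS} later established the doubly exponential law, with exponent $1/2$, for diagonal disorder. They reduce the problem to the ground state energy on finite trees, which they control with the IMS localization formula, a spectral analysis of finite trees, an uncertainty principle and concentration inequalities. More recently An and Pan~\cite{AP} studied a lamplighter walk on the regular tree, a problem equivalent to a site percolation model~\cite{LNW}. For that model they derived from an auxiliary density estimate an upper bound on the tail with the predicted constant (their Proposition 10).

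In this paper we give an elementary and self-contained proof of the statements of~\cite{BS}, in their conjectured sharp form, treating the two kinds of disorder together. The new part is the upper bound. We bound the quadratic form of the Hamiltonian edge by edge, with a weight on each vertex which is an explicit concave function of the size of the nearly clean cluster below it. Jensen's inequality then handles all shapes of clusters at once, so that we need neither a decomposition of the eigenvectors nor an enumeration of walks.

Several ingredients are borrowed. The lower bound and the passage from the moments to the tail follow~\cite{BS}, with an eigenvector replacing their enumeration of paths. The reduction to the extreme eigenvalue of a finite tree is in the spirit of~\cite{HS}. The weighted bound on the quadratic form is the classical Schur test. Our enlargement of the defects is a crude version of the method of Sznitman~\cite{Sz98}, who also studied Lifshitz tails on hyperbolic space~\cite{Sz89}. That a bound on the volume of a subtree should be enough is suggested by the Faber--Krahn inequalities for regular trees~\cite{Leydold,Pruss}, which we do not use.

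Sec.~\ref{sec_def} contains the model and the results, and Sec.~\ref{sec_expr} two elementary ways of estimating the moments. The lower and upper bounds are proved in Sec.~\ref{sec_proofs}, and Sec.~\ref{sec_concl} gathers some final remarks. The translation of these bounds into the tail of the density of states is given in the Appendix.

\section{Definitions and results}
\label{sec_def}

\subsection{The Anderson model on the regular tree}

Let $k\ge2$, let $\T_k$ be the infinite tree in which all vertices have degree $k+1$, and let $0$ be one of its vertices. The Hamiltonian acts on $\ell^2(\T_k)$ by
\begin{equation}
(H\varphi)_i=\sum_{j\in\partial i}J_{ij}\varphi_j+V_i\varphi_i \ ,
\end{equation}
where $\partial i$ is the set of neighbors of $i$. The couplings $J_{ij}=J_{ji}$ and the energies $V_i$ are independent copies of two independent real random variables $J$ and $V$. For some constant $W\ge0$ we make the following assumptions.
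\begin{itemize}
\item (A1) Almost surely $|J|\le1$ and $0\le V\le W$, and $\P[|J|=1,\,V=W]<1$.
\item (A2) The probability $p(\epsilon)=\P[|J|\ge1-\epsilon,\ V\ge(1-\epsilon)W]$ is positive for all $\epsilon>0$, and $\sqrt{\epsilon}\,\ln|\ln p(\epsilon)|\to0$ as $\epsilon\to0$.
\end{itemize}
Off-diagonal disorder is the case $W=0$, and diagonal disorder is the case $J=1$, $W>0$. Both models of~\cite{BS} are covered. The hypothesis (OD1), resp.\ (D1), made there implies (A1), which keeps $p(\epsilon)$ away from $1$ for small $\epsilon$. The hypothesis (OD2), resp.\ (D2), gives $|\ln p(\epsilon)|=O(\exp[\epsilon^{-1/4}])$, and (A2) follows.

The density of states $\rho$ is the average of the spectral measure of $H$ at the vertex $0$. Its moments and its distribution function are
\begin{equation}
u_n=\int\lambda^n\,{\rm d}\rho(\lambda)=\E[\la0|H^n|0\ra] \ ,\qquad N(E)=\rho((-\infty,E]) \ .
\end{equation}
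We shall use the notations
\begin{equation}
E_0=2\sqrt k+W \ ,\qquad \kappa=\frac{\sqrt k\,(\pi\ln k)^2}{E_0} \ .
\end{equation}

\subsection{Asymptotics of the moments and of the integrated density of states}

\paragraph{Moments}
\textit{Assume (A1) and (A2). As $n\to\infty$, along even integers if $W=0$,}
\begin{equation}
\frac1n\ln u_n=\ln E_0-\frac{\kappa+o(1)}{(\ln n)^2} \ .
\label{eq_moments}
\end{equation}

\paragraph{Integrated density of states}
\textit{Assume (A1) and (A2). Then}
\begin{equation}
\lim_{\delta\searrow0}\ \sqrt\delta\ \ln\big|\ln\big(1-N(E_0-\delta)\big)\big|=\pi k^{1/4}\ln k \ .
\label{eq_ids}
\end{equation}

The upper bound in (\ref{eq_moments}) will be obtained in a non-asymptotic form.

\paragraph{Explicit upper bound}
\textit{Assume (A1). There is a constant $C>0$, depending only on $k$, $W$ and the law of the disorder, such that for all $n\ge1$}
\begin{equation}
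u_n\le2\left(W+2\sqrt k\,\cos\frac{\pi}{\log_kn+C}\right)^n \ .
\label{eq_explicit}
\end{equation}

Let us compare these statements with those of~\cite{BS}. There it is asserted that for all $\epsilon,x>0$, for $n$ large (and even if $W=0$) and $\delta$ small,
\begin{gather}
-\frac{(1+\epsilon)\kappa}{(\ln n)^2}\le\frac1n\ln u_n-\ln E_0\le-\frac{\kappa}{(\ln n)^{2+x}} \ ,\\
\exp\left[-k^{\pi k^{1/4}\sqrt{(1+\epsilon)/\delta}}\right]\le1-N(E_0-\delta)\le\exp\left[-k^{\pi k^{1/4}\delta^{-1/(2+x)}}\right] \ .
\end{gather}
These follow at once from (\ref{eq_moments}) and (\ref{eq_ids}), which are the asymptotics conjectured in that paper. For $W=0$ the measure $\rho$ is symmetric, so $N(-E_0+\delta)$ lies between $1-N(E_0-\delta)$ and $1-N(E_0-(1+\epsilon)\delta)$ for every $\epsilon>0$. The lower edge therefore obeys the same law (\ref{eq_ids}). Finally, the condition $V\ge0$ plays no role in (\ref{eq_ids}), since a bounded potential can be shifted by a constant.

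\section{Two estimates on the moments}
\label{sec_expr}

We orient $\T_k$ towards the end of a fixed infinite ray. Every vertex $v$ then has one parent $v'$ and $k$ children, and we write $J_v=J_{vv'}$. The pairs $(J_v,V_v)$ are independent and identically distributed. The descendants of $v$ in generation $j$ are the $k^j$ vertices located $j$ steps below it, generation $0$ being $v$ itself.

\subsection{Closed walks}
\label{sec_walks}

The matrix element $\la0|H^n|0\ra$ is a sum over the closed walks of length $n$ from $0$, which are allowed to stay put. Such a walk crosses each edge an even number of times. Hence $\la0|H^n|0\ra$ is a polynomial with non-negative coefficients in the $J_v^2$ and the $V_v$, and it can only decrease when the $|J_v|$ and $V_v$ are replaced by smaller non-negative numbers. If $W=0$ the odd moments vanish, so $\rho$ is symmetric.

These walks remain in the ball $B$ of radius $\lfloor n/2\rfloor$ around $0$. Denoting by $H_B$ the restriction of $H$ to $B$, we have
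\begin{equation}
\la0|H^n|0\ra\le\|H_B\|^n \ ,\qquad |B|\le(k+2)^{n/2}\le k^n \ .
\label{eq_ball}
\end{equation}

\subsection{Weights on the vertices}

Give each vertex a weight $x_v>0$, and let $\ox_v$ be the arithmetic mean of the weights of the $k$ children of $v$. For a real, finitely supported $\varphi$ we have on each edge
\[
2|J_v\varphi_v\varphi_{v'}|\le\frac{\sqrt k\,J_v^2}{x_v}\,\varphi_v^2+\frac{x_v}{\sqrt k}\,\varphi_{v'}^2 \ .
\]
Summing over $v$ gives
\begin{equation}
|\la\varphi|H|\varphi\ra|\le\sum_v\left[V_v+\sqrt k\left(\frac{J_v^2}{x_v}+\ox_v\right)\right]\varphi_v^2 \ .
\label{eq_schur}
\end{equation}
The choice $x_v=1$ shows that $\|H\|\le E_0$, and that the hopping part of $H$ has norm at most $2\sqrt k$. In particular $\rho$ is supported in $[-2\sqrt k,E_0]$.

\section{Proofs of the bounds on the moments}
\label{sec_proofs}

Both bounds will be read off the expansion
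\begin{equation}
\ln\big(W+2\sqrt k\cos\theta\big)=\ln E_0-\frac{\sqrt k}{E_0}\,\theta^2+O(\theta^4) \ ,
\label{eq_taylor}
\end{equation}
at an angle $\theta$ close to $\pi/\log_kn$.

\subsection{Lower bound}

Fix $a\in(0,1)$ and $\beta>0$, and for large $n$ set
\[
h=\lfloor a\log_kn\rfloor \ ,\qquad \alpha=\frac{\pi}{h+2} \ ,\qquad \epsilon=\frac{\beta}{(\ln n)^2} \ .
\]
Let $\Lambda$ be the set of descendants of $0$ in generations $0,\dots,h$, and let $A$ be its adjacency matrix. Note that $|\Lambda|\le kn^a$. With probability $p(\epsilon)^{|\Lambda|}$, all $v\in\Lambda$ satisfy $|J_v|\ge1-\epsilon$ and $V_v\ge(1-\epsilon)W$. The monotonicity noted in Sec.~\ref{sec_walks} thus gives
\begin{equation}
u_n\ge p(\epsilon)^{kn^a}\,(1-\epsilon)^n\,\la0|(A+W)^n|0\ra \ .
\label{eq_low}
\end{equation}
The vector equal to $k^{-i/2}\sin((i+1)\alpha)$ on generation $i$ is an eigenvector of $A$ with eigenvalue $2\sqrt k\cos\alpha$. Its squared norm is $(h+2)/2$, and its value at $0$ is $\sin\alpha\ge2/(h+2)$. For even $n$ all eigenvalues of $(A+W)^n$ are non-negative, so
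\[
\la0|(A+W)^n|0\ra\ge\left(\frac2{h+2}\right)^3\big(W+2\sqrt k\cos\alpha\big)^n \ .
\]
If $W>0$ and $n$ is odd we lose only a constant factor, because $\la0|(A+W)^n|0\ra\ge W\la0|(A+W)^{n-1}|0\ra$.

By (A2) we have $|\ln p(\epsilon)|=n^{o(1)}$, so the logarithm of the first factor in (\ref{eq_low}) is $o(n/(\ln n)^2)$. With (\ref{eq_taylor}) this yields
\[
\frac1n\ln u_n\ge\ln E_0-\frac{\kappa/a^2+\beta+o(1)}{(\ln n)^2} \ .
\]
Letting $a\to1$ and $\beta\to0$ proves the lower bound in (\ref{eq_moments}).

\subsection{Upper bound}
\label{sec_upper}

We want the bracket in (\ref{eq_schur}) to be at most $W+2\sqrt k\cos\theta$. Where there is no disorder, this asks that $1/x_v+\ox_v\le2\cos\theta$, and it forces the weights to increase towards the ancestors. The map $x\mapsto1/(2\cos\theta-x)$ has no fixed point, but it takes about $\pi/\theta$ iterations to cross the neighborhood of $x=1$. We can therefore afford clean clusters of about $k^{\pi/\theta}$ vertices, provided that the defects around them reset the weights to a value below $1$. We now make this precise.

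\medskip
\noindent\textit{Defects and clusters.}
The variables
\[
D_v=1-J_v^2+\frac{W-V_v}{\sqrt k}
\]
are independent, identically distributed and non-negative, and by (A1) they are not almost surely zero. We can thus fix $d\in(0,1/4]$ and an integer $m\ge1$ such that
\[
q=\P[D_v<4d]<1 \ ,\qquad 2^k\,q^{k^m}\le e^{-1} \ .
\]
We set
\[
d_j=\frac{d}{(4k)^j} \ ,\qquad \eta=d_m \ ,\qquad b=1+\frac1\eta \ .
\]
None of these constants depends on $n$.

Call $v$ a \emph{defect} if $D_v\ge4d$. Let $j(v)\in\{0,1,\dots,\infty\}$ be the first generation of descendants of $v$ that contains a defect. We say that $v$ is \emph{blocked} if $j(v)\le m$, and \emph{free} otherwise. The cluster $\mathcal C_v$ consists of the descendants $w$ of $v$ such that all vertices on the path from $v$ to $w$, endpoints included, are free. We measure its size by $M_v=1+(k-1)|\mathcal C_v|$, so that
\begin{equation}
M_v=1\quad\text{if $v$ is blocked} \ ,\qquad M_v=\sum_{c\ \text{child of}\ v}M_c\ \ge k\quad\text{if $v$ is free} \ .
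\label{eq_mass}
\end{equation}
Large clusters are unlikely: for every $L\ge1$,
\begin{equation}
\P[M_v>L]\le e^{-L/k} \ .
\label{eq_peierls}
\end{equation}
Indeed, if $M_v>L$ then $\mathcal C_v$ is not empty and $k|\mathcal C_v|\ge M_v>L$. Hence $\mathcal C_v$ contains a subtree rooted at $v$ with $s=\lceil L/k\rceil$ vertices. There are at most $2^{ks}$ such subtrees, since each is determined by listing, in breadth-first order, which children of its vertices it contains. If the $s$ vertices of a given subtree are free, none of their descendants in generation $m$ is a defect. These descendants are $sk^m$ distinct vertices, because a vertex has only one $m$-th ancestor. The probability in (\ref{eq_peierls}) is therefore at most $2^{ks}q^{sk^m}\le e^{-s}$.

\medskip
\noindent\textit{Choice of the weights.}
Given $L\ge1$, define
\begin{equation}
\theta=\frac{\pi}{2b+\log_kL} \ ,\qquad g(s)=\frac{\sin(s\theta)}{\sin((s+1)\theta)} \ ,\qquad G(M)=g(b+\log_kM)\quad\text{for }1\le M\le L \ .
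\label{eq_G}
\end{equation}
Since $\theta\le2\eta$ and $\eta\le1/4$, we have $2\cos\theta\ge2-\theta^2\ge2-\eta$. We check in Sec.~\ref{sec_profile} the following properties.

\textit{The function $G$ is increasing and concave on $[1,L]$, takes its values in $[1-\eta,1+\eta]$, and satisfies}
\begin{equation}
\frac1{G(M)}+G(M/k)=2\cos\theta\qquad\text{for }k\le M\le L \ .
\label{eq_rec}
\end{equation}

We take as weights
\begin{equation}
x_v=\begin{cases}1-d_{j(v)}&\text{if $v$ is blocked} \ ,\\ G(\min(M_v,L))&\text{if $v$ is free} \ .\end{cases}
\end{equation}
For a blocked vertex $x_v\le1-\eta\le G(1)$. Hence every vertex satisfies $0<x_v\le G(\min(M_v,L))\le1+\eta$. We claim that
\begin{equation}
\frac{J_v^2}{x_v}+\ox_v-\frac{W-V_v}{\sqrt k}\le2\cos\theta\qquad\text{whenever }M_v\le L \ .
\label{eq_key}
\end{equation}

Suppose first that $v$ is free. By (\ref{eq_mass}) its children have $M_c\le L$, and by concavity
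\[
\ox_v\le\frac1k\sum_cG(M_c)\le G(M_v/k) \ .
\]
As $J_v^2\le1$, $V_v\le W$ and $x_v=G(M_v)$, the claim follows from (\ref{eq_rec}).

Suppose now that $v$ is blocked, and let $j=j(v)$. Since $J_v^2/(1-d_j)\le J_v^2+2d_j$, the left-hand side of (\ref{eq_key}) is at most $1+2d_j+\ox_v-D_v$. If $j=0$, then $D_v\ge4d_0$ and $\ox_v\le1+\eta$. If $j\ge1$, then some child of $v$ has weight $1-d_{j-1}$, so that $\ox_v\le1+\eta-d_{j-1}/k=1+\eta-4d_j$. In both cases the left-hand side is at most
\[
2+\eta-2d_j\le2-\eta\le2\cos\theta \ .
\]
This proves (\ref{eq_key}).

\medskip
\noindent\textit{End of the proof.}
Take $L=k^2n$ and let $E=W+2\sqrt k\cos\theta$. If $M_v\le L$ for all $v\in B$, then (\ref{eq_schur}) and (\ref{eq_key}) give $\|H_B\|\le E$. By (\ref{eq_ball}) and (\ref{eq_peierls}), the complementary event has probability at most $k^ne^{-kn}$, and on it we use $\|H_B\|\le E_0\le2E$. Since $2ke^{-k}\le1$, we obtain
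\begin{equation}
u_n\le E^n+\big(2k\,e^{-k}\big)^nE^n\le2E^n \ .
\end{equation}
This is (\ref{eq_explicit}) with $C=2b+2$. Together with (\ref{eq_taylor}) it gives the upper bound in (\ref{eq_moments}).

\subsection{The function $G$}
\label{sec_profile}

As $M$ ranges over $[1,L]$, the variable $s=b+\log_kM$ ranges over $[b,\pi/\theta-b]$. Both sines in (\ref{eq_G}) are then positive. Equation (\ref{eq_rec}) is the identity $\sin((s+1)\theta)+\sin((s-1)\theta)=2\cos\theta\,\sin(s\theta)$.

Put $y=\pi-(s+1)\theta$, so that $(b-1)\theta\le y<\pi$. Differentiating, and using $\cot y\le1/y$, we find
\[
g'(s)=\frac{\theta\sin\theta}{\sin^2y}>0 \ ,\qquad
\frac{g''(s)}{g'(s)}=2\theta\cot y\le\frac2{b-1}=2\eta<\ln k \ .
\]
Thus $G$ is increasing, and $G''(M)=(g''(s)-g'(s)\ln k)/(M\ln k)^2$ is negative. Finally, $\sin t/t$ decreases on $(0,\pi)$, so that
\[
G(1)=\frac{\sin(b\theta)}{\sin((b+1)\theta)}\ge\frac b{b+1}\ge1-\eta \ ,\qquad
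G(L)=\frac{\sin(b\theta)}{\sin((b-1)\theta)}\le\frac b{b-1}=1+\eta \ .
\]
This completes the proof of (\ref{eq_moments}) and (\ref{eq_explicit}).

\section{Conclusions}
\label{sec_concl}

Under (A1) and (A2), the leading behavior of the Lifshitz tail on the Bethe lattice depends on the degree alone. The proof shows why. The law of the disorder enters the upper bound only through the constant $b$, that is through a bounded number of generations at the two ends of a passage which lasts $\pi/\theta$ generations.

Independence was used in Sec.~\ref{sec_upper} only to ensure that a finite set $S$ contains no defect with probability at most $q^{|S|}$. The bound (\ref{eq_explicit}) therefore holds for any disorder with $|J_v|\le1$ and $0\le V_v\le W$ that has this property for some $d>0$ and $q<1$. An example is site percolation with any parameter smaller than $1$, for which a closed vertex has $J_v=0$ and is thus a defect.

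We have not determined the corrections to (\ref{eq_ids}). Nor have we treated the distributions that violate (A2), for which the cost of nearly extremal disorder on a single site competes with the volume of the cluster.

\appendix

\section{From the moments to the integrated density of states}

We deduce (\ref{eq_ids}) from (\ref{eq_moments}). Let $R(\delta)=1-N(E_0-\delta)$. The mass that $\rho$ gives to $[-E_0,-E_0+\delta)$ equals $R(\delta)$ if $W=0$, by symmetry, and it vanishes if $0<\delta\le W$. For even $n$ and small $\delta$ we thus have
\begin{equation}
(E_0-\delta)^nR(\delta)\le u_n\le(E_0-\delta)^n+2E_0^nR(\delta) \ .
\label{eq_sandwich}
\end{equation}
Fix $t>0$ and let $n$ be the smallest even integer larger than $e^{t/\sqrt\delta}$. As $\delta\to0$ we have $\sqrt\delta\,\ln(n\delta)\to t$, and by (\ref{eq_moments})
\[
u_n=E_0^n\,e^{-(\kappa/t^2+o(1))\,n\delta} \ ,\qquad (E_0-\delta)^n=E_0^n\,e^{-(1/E_0+o(1))\,n\delta} \ .
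\]

If $t^2<\kappa E_0$, the first inequality in (\ref{eq_sandwich}) gives $R(\delta)\le e^{-cn\delta}$ for some $c>0$ and all small $\delta$. Hence $\liminf\sqrt\delta\,\ln|\ln R(\delta)|\ge t$.

If $t^2>\kappa E_0$, then $(E_0-\delta)^n\le u_n/2$ for small $\delta$, and the second inequality gives $R(\delta)\ge u_n/(4E_0^n)\ge e^{-c'n\delta}$ for some constant $c'$. Hence $\limsup\sqrt\delta\,\ln|\ln R(\delta)|\le t$.

Letting $t$ tend to $\sqrt{\kappa E_0}=\pi k^{1/4}\ln k$ from below and from above proves (\ref{eq_ids}).

\end{document}
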